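# GLOBAL CONVERGENCE OF A SMOOTHED GRADIENT PROJECTION METHOD FOR NONCONVEX DRIFT CONTROL OF DEGENERATE DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a numerical method based only on the stochastic maximum principle can reach the global optimum of a nonconvex control problem whose noise is degenerate or absent. The data are smooth and periodic, in any dimension. The control set is compact and convex, the drift is affine in the control, the control cost is strongly convex, and the diffusion coefficient is uncontrolled. No convexity in the state, smallness of the horizon, or regularity of the value function is assumed. The method never evaluates a cost. It propagates the adjoint variable and smooths it over a length $\Lambda\Delta t$. For a sufficiently large constant $\Lambda$ and $\Delta x\le(\Delta t)^{3/2+\theta}$, $\theta>0$, the excess cost of the computed feedback, averaged over initial states, is $O(\sqrt{\Delta t})$, and it is $O(\Delta t)$ for additive noise. The main step is to prove that errors in the adjoint variable grow polynomially, rather than exponentially, in $1/\Delta t$. Examples show that convergence can fail without smoothing, and also for small $\Lambda$.

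**Key words.** stochastic optimal control, maximum principle, gradient projection, feedback control, global optimality, degenerate diffusion

**AMS subject classifications.** 49M05, 60H35, 65M12, 93E20

## 1. Introduction.

Two principles underlie most numerical methods for stochastic optimal control. Dynamic programming leads to the Hamilton–Jacobi–Bellman (HJB) equation, whose monotone discretizations converge to the optimal value without convexity [1, 11]. The stochastic maximum principle (SMP) [15] leads to an adjoint equation and a local optimality condition. It is only a necessary condition, so an algorithm based on it may find a nonoptimal extremal.

Gong, Liu, Tang, Zhao, and Zhou [5] combined the SMP with gradient projection. They proved first order convergence for deterministic controls when the gradient of the objective is Lipschitz and uniformly monotone. They also tested, without analysis, a backward sweep for feedback controls [5, Algorithm 2]. Related work falls into three groups.

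(i) Hu and Jiang [7] analyze a discrete SMP recursion under a priori hypotheses on the optimal feedback. Linear convergence of gradient iterations to a stationary point is proved in [16, 2] under smallness or convexity conditions; [2] allows controlled diffusion.

(ii) Methods of successive approximations [9, 8] provide descent for nonconvex problems. Descent alone does not exclude nonoptimal extremals.

(iii) With uniformly nondegenerate noise, coupled forward-backward equations can be solved and approximated [13, 3], with constants that depend on the ellipticity. A global result for policy gradients, assuming a classical solution of the HJB equation, is given in [18].

In this work we ask whether a backward sweep that uses only the SMP can find the global optimum when neither convexity of the objective nor ellipticity is available. We prove that it can, for smooth periodic problems with uncontrolled diffusion, control-affine drift, a compact convex control set, and a strongly convex control cost. Errors are averaged over the initial state. To our knowledge, no such result was known for an SMP scheme. The sweep of [5] does not have this property, even when each of its local problems has a unique solution.

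Our main modification is to replace linear interpolation by a Gaussian kernel of width $\Lambda\Delta t$, resolved by the grid. For large $\Lambda$ each local iteration is then a contraction. The difficulty is stability. The available bound for one time step amplifies errors by a fixed factor larger than one, which gives $\exp(C/\Delta t)$ overall. Moreover, numerical errors are not gradient fields, so the comparison principle for the HJB equation does not apply to them. We prove that the total amplification is at most $C(\Delta t)^{-(d+1)/2}$ in dimension $d$. To do so, we measure perturbations of the state in a metric built from the Hessian of the discrete value function. The growth of their squared length is then bounded by the growth of volume, and total volume is conserved.

Several ingredients are borrowed. Gaussian smoothing is common in optimization [14]. The symplectic Euler method with a regularized Hamiltonian was studied for deterministic control in [17]. Deriving $L^1$ error bounds from semiconcavity follows Lin and Tadmor [12]. The second variation identity and the Bernstein-type correction in section 4.1 are classical devices.

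Section 2 states the problem. Section 3 presents the method and the main theorems, which are proved in section 4. Section 5 gives two counterexamples, and section 6 concludes.

## 2. Problem setup.

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and identify functions on $\mathbb T^d$ with periodic functions. Let $W$ be a finite dimensional Brownian motion and $\mathcal C$ a nonempty compact convex subset of a Euclidean space. For a progressively measurable control $u$ with values in $\mathcal C$, consider

$$dX_t=b(X_t,u_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,\qquad b(x,u)=a(x)+B(x)u,$$

with cost and optimal value

$$J(x;u)=\mathbb E\Big[\int_0^T\big(f(X_t)+j(u_t)\big)dt+k(X_T)\Big],\qquad J^*(x)=\inf_uJ(x;u).$$

**Assumption 2.1.**

- *The functions $a,B,\sigma,f,k$ are $C^\infty$ on $\mathbb T^d$.*
- *The function $j$ is continuous on $\mathcal C$, and $j(u)-\frac\alpha2|u|^2$ is convex for some $\alpha>0$.*

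The horizon $T$ is arbitrary, and $\sigma$ may vanish. Thus $J(x;\cdot)$ may have many local minima, $J^*$ may be nondifferentiable, and the optimal feedback may be discontinuous.

Matrices carry the operator norm, and $S[v]=v\cdot Sv$. We write $\|\cdot\|_r$ for the norm of $L^r(\mathbb T^d)$. Unmarked spatial integrals are over $\mathbb T^d$. The time step is $h=\Delta t=T/N$, and $t_n=nh$. Constants $C$ may depend on the data and on the fixed parameters $\Lambda,\theta$ below, but not on $h$, $\Delta x$, or the time index. We always take $h$ sufficiently small.

## 3. The smoothed gradient projection method.

### 3.1. The optimality system.

Set

$$\psi(z)=\min_{u\in\mathcal C}\{z\cdot u+j(u)\},\qquad \Pi(z)=\operatorname*{argmin}_{u\in\mathcal C}\{z\cdot u+j(u)\}.$$

Then $\psi$ is concave, and $\Pi=\nabla\psi$ is Lipschitz with constant $1/\alpha$. If $j=\frac\alpha2|u|^2$, then $\Pi(z)=P_{\mathcal C}(-z/\alpha)$ is a gradient projection step of length $1/\alpha$. With $\sigma_l$ the columns of $\sigma$, the SMP reads

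$$-dp_t=\Big(\nabla f+(D_xb)^\top p_t+\sum_l(D\sigma_l)^\top q_t^l\Big)dt-\sum_lq^l_t\,dW^l_t,\qquad p_T=\nabla k(X_T),$$

together with $u_t=\Pi(B(X_t)^\top p_t)$.

We round off the corners of $\Pi$. With $\zeta$ a standard normal vector, put

$$\psi_h(z)=\mathbb E\psi(z+\sqrt h\,\zeta),\qquad \Pi_h(z)=\nabla\psi_h(z)=\mathbb E\,\Pi(z+\sqrt h\,\zeta)\in\mathcal C,$$

$$H(x,p)=f(x)+a(x)\cdot p+\psi_h(B(x)^\top p).$$

Let $H^0$ be the same expression with $\psi$ in place of $\psi_h$. For $u=\Pi_h(B^\top p)$ we have $H_p=b(x,u)$ and $H_x=\nabla f+(D_xb)^\top p$. Hence, with $m_0=\|B\|_\infty^2/\alpha$,

$$|H-H^0|\le Ch,\qquad |H_p|\le C,\qquad |H_x|\le C_0(1+|p|),\qquad 0\le -H_{pp}\le m_0I. \tag{1}$$

For $p$ in a bounded set, we also have

$$|D^sH|\le C_s\,h^{-(s-2)/2},\qquad s\ge2. \tag{2}$$

### 3.2. The semidiscrete scheme.

Let $w=\Lambda h$, and let $\gamma$ be the density of $wG$, where $G$ is standard normal in $\mathbb R^d$ and independent of $W$. Define the random map $\Phi(y)=y+\sigma(y)W_h$. For a periodic vector field $\varphi$, set

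$$\mathcal N\varphi(y)=\mathbb E\big[D\Phi(y)^\top\varphi(\Phi(y))\big],\qquad \mathcal K\varphi=\mathcal N(\gamma*\varphi),\qquad \|\varphi\|_*=\|\varphi\|_\infty+w\|D\varphi\|_\infty .$$

We have $\mathbb E|D\Phi\,v|^2\le(1+Ch)|v|^2$ and $\|D(\gamma*\varphi)\|_\infty\le\|\varphi\|_\infty/w$. After enlarging $C_0$, which depends only on the data, this gives

$$\|\mathcal K\varphi\|_\infty\le(1+C_0h)\|\varphi\|_\infty,\qquad \|\mathcal K\varphi\|_*\le3\|\varphi\|_\infty,\qquad\|\mathcal N\varphi\|_*\le2\|\varphi\|_*. \tag{3}$$

Define

$$L=(1+\|\nabla k\|_\infty)e^{2C_0T},\qquad\Lambda_0=\max\{1,16Lm_0\},\qquad\mathcal G=\{g\in C^1(\mathbb T^d;\mathbb R^d):\|g\|_*\le4L\}.$$

Except in section 5, we assume $\Lambda\ge\Lambda_0$. Then

$$h\,m_0\|Dg\|_\infty\le\tfrac14\qquad\text{for all } g\in\mathcal G. \tag{4}$$

Thus, for $g\in\mathcal G$ and each $x$, the first equation below is a fixed point problem with contraction factor $1/4$. Its solution $z$ defines an operator $\mathcal T$:

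$$z=g\big(x+hH_p(x,z)\big),\qquad \mathcal Tg(x)=z+hH_x(x,z). \tag{5}$$

The semidiscrete scheme is

$$p_N=\nabla k,\qquad g_n=\mathcal Kp_{n+1},\qquad p_n=\mathcal Tg_n,\qquad n=N-1,\dots,0. \tag{6}$$

By (1) and (3), $1+\|p_n\|_\infty\le(1+C_0h)^2(1+\|p_{n+1}\|_\infty)$. By induction, (6) is well defined, its fields are smooth, and

$$\|p_n\|_\infty\le L,\qquad\|g_n\|_\infty\le L,\qquad\|g_n\|_*\le3L,\qquad\|D^2g_n\|_\infty\le Ch^{-2}. \tag{7}$$

### 3.3. The fully discrete scheme.

Let $1/\Delta x$ be an integer. For periodic nodal values $\varphi$, define

$$\mathcal I\varphi(y)=(\Delta x)^d\sum_{x\in\Delta x\mathbb Z^d}\gamma(y-x)\varphi(x).$$

The expectation in $\mathcal N\mathcal I\varphi$ is explicit. Let $\gamma_\Sigma$ be the centered Gaussian density with covariance $\Sigma=h\sigma\sigma^\top(y)+w^2I$. Then

$$\mathcal N\mathcal I\varphi(y)=(\Delta x)^d\sum_x\gamma_\Sigma(x-y)\Big(I+h\sum_l\big(\sigma_l(y)\cdot\Sigma^{-1}(x-y)\big)D\sigma_l(y)^\top\Big)\varphi(x).$$

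The sum over $l$ is the contribution of $q$ to the adjoint equation.

**Algorithm 1** (smoothed gradient projection).

Set $\hat p_N=\nabla k$ at the nodes. For $n=N-1,\dots,0$:

1. Put $\hat g_n=\mathcal N\mathcal I\hat p_{n+1}$.
2. At each node $x$, start from $z^0=0$ and compute, for $0\le i<i_*$,
$$u^i=\Pi_h(B(x)^\top z^i),\qquad z^{i+1}=\hat g_n\big(x+hb(x,u^i)\big).$$
3. Set $\hat p_n(x)=z^{i_*}+hH_x(x,z^{i_*})$.

Return the feedback $\hat u(t,x)=\Pi_h(B(x)^\top\hat g_n(x))$ for $t\in[t_n,t_{n+1})$.

This feedback is smooth in $x$ and takes values in $\mathcal C$. We write $J(x;\hat u)$ for its cost in the original continuous time system, with no artificial noise.

### 3.4. Main results.

**Theorem 3.1** (global convergence). *Let Assumption 2.1 hold, and fix $\Lambda\ge\Lambda_0$ and $\theta>0$. There are $C,h_0>0$ such that, whenever $h\le h_0$, $\Delta x\le h^{3/2+\theta}$, and $i_*\ge(d+5)\log_4(1/h)$,*

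$$\int\big(J(x;\hat u)-J^*(x)\big)dx\le C\,\mathcal E(h),\qquad \mathcal E(h)=\begin{cases}h&\text{if $\sigma$ is constant},\\ h^{1/2}&\text{otherwise.}\end{cases}$$

The integrand is nonnegative, so the same rate holds for every initial law with a bounded density. The proof rests on the following theorem, which does not depend on the spatial discretization.

**Theorem 3.2** (polynomial stability). *Let Assumption 2.1 hold, fix $\Lambda\ge\Lambda_0$, and let $h$ be sufficiently small. Let $\hat g_n,\dots,\hat g_{N-1}$ be periodic $C^1$ vector fields, not necessarily gradients, with $\hat g_m\in\mathcal G$ for $m>n$. Suppose that the residuals*

$$r_{N-1}=\hat g_{N-1}-\mathcal K\nabla k,\qquad r_m=\hat g_m-\mathcal K\mathcal T\hat g_{m+1}\quad(n\le m<N-1)$$

*satisfy $\|r_m\|_*\le\delta\le h^{d+4}$. Then $\hat g_n\in\mathcal G$, and*

$$\|\hat g_m-g_m\|_*\le Ch^{-(d+3)/2}\delta,\qquad n\le m\le N-1.$$

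## 4. Error estimates.

We first study the exact recursion (6) and its sensitivity. We then estimate the error in the adjoint variable, and finally the error in the cost.

### 4.1. Preliminary results.

For given $n$ and $x$, let $z$ solve (5) with $g=g_n$, and write

$$y=F_n(x):=x+hH_p(x,z),\qquad R=Dg_n(y),\qquad M=-H_{pp}(x,z),\qquad A=D_xH_p(x,z).$$

Thus $z=g_n(y)$, $M\ge0$, $|A|\le C$, and $h|M||R|\le1/4$. For scalar functions, set $\mathcal P\varphi(y)=\mathbb E\varphi(\Phi(y)+wG)$.

**Lemma 4.1.** *We have $p_n=\nabla V_n$ and $g_n=\nabla U_n$, where $V_N=k$ and*

$$U_n=\mathcal PV_{n+1},\qquad V_n(x)=U_n(y)+hH(x,z)-z\cdot(y-x). \tag{8}$$

*The map $F_n$ is a diffeomorphism of $\mathbb T^d$, and*

$$DF_n=(I+hMR)^{-1}(I+hA),\qquad|DF_n-I|\le\tfrac12,\qquad\|Dp_n\|_\infty\le C/h. \tag{9}$$

*For $v\in\mathbb R^d$, $\xi=DF_n(x)v$, and $v'=(I+hA)v$, we have*

$$v'=\xi+hMR\xi,\qquad D^2V_n(x)[v]=R[\xi]+hM[R\xi]+hH_{xx}[v]. \tag{10}$$

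*Proof.* If $p_{n+1}=\nabla V_{n+1}$, the chain rule gives $g_n=\nabla U_n$. The right side of the formula for $V_n$ is stationary in $y$ and $z$, so $\nabla V_n=z+hH_x=p_n$. Differentiating (5) gives

$$\xi=v'-hMR\xi,\qquad Dp_n\,v=(I+hA^\top)R\xi+hH_{xx}v.$$

These identities imply (9) and (10). Finally, $F_n-\mathrm{id}$ is periodic with Lipschitz constant at most $1/2$, so $F_n$ is a diffeomorphism. ∎

**Lemma 4.2.** *There is a constant $K\ge L^2+1$ such that the matrices*

$$S_n=(K-|p_n|^2)I-D^2V_n,\qquad\tilde S_n=(K-|g_n|^2)I-D^2U_n$$

*satisfy $S_n\ge I$ and $\tilde S_n\ge I$. In particular, $D^2V_n\le KI$ and $D^2U_n\le KI$. Moreover, for all $y$ and $v$,*

$$\mathbb E\,S_{n+1}(\Phi(y)+wG)[D\Phi(y)v]\le(1+Ch)\,\tilde S_n(y)[v]. \tag{11}$$

*Proof.* Put $Q_n=-D^2V_n-|p_n|^2I$ and $\tilde Q_n=-D^2U_n-|g_n|^2I$. Let $|v|=1$, and write

$$X'=\Phi(y)+wG,\qquad p'=p_{n+1}(X'),\qquad\varsigma^2=\mathbb E|p'-\mathbb Ep'|^2.$$

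Both $D\Phi-I$ and $D^2\Phi$ have mean zero and $L^2(\Omega)$ norm $O(\sqrt h)$. Since $|p'|\le L$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}
D^2U_n(y)[v]&\le\mathbb E\,D^2V_{n+1}(X')[D\Phi\,v]+C\sqrt h\,\varsigma,\\
|g_n(y)|^2&\le|\mathbb Ep'|^2+C\sqrt h\,\varsigma,\\
\mathbb E\big[|p'|^2|D\Phi\,v|^2\big]&\ge|\mathbb Ep'|^2+\varsigma^2-C\sqrt h\,\varsigma .
\end{aligned}$$

The last line uses $|D\Phi\,v|^2\ge1+2v\cdot(D\Phi-I)v$. Combining the three lines yields

$$\mathbb E\,Q_{n+1}(X')[D\Phi\,v]-\tilde Q_n(y)[v]\le-\varsigma^2+C\sqrt h\,\varsigma\le Ch. \tag{12}$$

For the control step, (10) and $h|M||R|\le1$ give

$$R[v']=R[\xi]+2hM[R\xi]+h^2R[MR\xi]\ge R[\xi]+hM[R\xi].$$

Hence $D^2V_n(x)[v]\le R[v']+Ch$. Since $p_n(x)=z+O(h)$ and $|v'|=1+O(h)$, we obtain

$$Q_n(x)[v]\ge\tilde Q_n(F_n(x))[v']-Ch. \tag{13}$$

If $Q_{n+1}\ge-cI$ with $c\ge0$, then (12) and (13) bound both $\tilde Q_n$ and $Q_n$ from below by $-((1+Ch)c+Ch)I$. Here $C$ is independent of $c$. The discrete Gronwall inequality now provides $K$. Finally, (11) follows from (12), the bound $\mathbb E|D\Phi\,v|^2\le1+Ch$, and $\tilde S_n\ge I$. ∎

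### 4.2. Sensitivity of the discrete extremals.

The next inequality is the key step. It compares stretching with change of volume, and loses only a factor $1+Ch$.

**Lemma 4.3.** *For all $x$ and $v$,*

$$\tilde S_n(F_n(x))[DF_n(x)v]\le(1+Ch)\,\det DF_n(x)\;S_n(x)[v].$$

*Proof.* Put $\kappa=K-|z|^2\in[1,K]$ and $\tilde S=\tilde S_n(y)=\kappa I-R$. The lengths of $v$, $v'$, and $\xi$ are comparable. By (10),

$$\begin{aligned}
S_n(x)[v]&\ge\kappa|v'|^2-R[\xi]-hM[R\xi]-Ch|\xi|^2\\
&\ge\tilde S[\xi]+2h\kappa\,\xi\cdot MR\xi-hM[R\xi]-Ch|\xi|^2\\
&=\tilde S[\xi]-hM[\tilde S\xi]+h\kappa^2M[\xi]-Ch|\xi|^2 .
\end{aligned}$$

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\tilde S^{1/2}M\tilde S^{1/2}$. They are also the eigenvalues of $M\tilde S$, and $h\lambda_1\le h|M||\tilde S|\le1/2$. Since $M[\tilde S\xi]\le\lambda_1\tilde S[\xi]$ and $\tilde S\ge I$, we get

$$S_n(x)[v]\ge(1-h\lambda_1-Ch)\,\tilde S[\xi].$$

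On the other hand, (9) gives

$$\frac1{\det DF_n(x)}=\frac{\det(I-hM\tilde S+h\kappa M)}{\det(I+hA)}=\prod_{i=1}^d(1-h\lambda_i)+O(h)\le1-h\lambda_1+Ch.$$

Since $1-h\lambda_1\ge1/2$, the last two displays prove the lemma. ∎

Take independent copies $(\Phi_m,G_m)$ of $(\Phi,G)$, and define

$$Y_n=y,\qquad X_{m+1}=\Phi_{m+1}(Y_m)+wG_{m+1},\qquad Y_{m+1}=F_{m+1}(X_{m+1}).$$

**Proposition 4.4.** *For $n\le m\le N-1$, every $y$, and every unit vector $v$, the derivative $\xi_m=(D_yY_m)v$ satisfies*

$$\mathbb E|\xi_m|\le Ch^{-(d+1)/2}.$$

*Proof.* We may assume $m>n$. Set

$$\mathcal D_m=\prod_{i=n+1}^m\det DF_i(X_i),\qquad Z_m=\frac{\tilde S_m(Y_m)[\xi_m]}{\mathcal D_m},$$

with $\mathcal D_n=1$. Lemma 4.3 gives

$$Z_{m+1}\le(1+Ch)\,\frac{S_{m+1}(X_{m+1})[D\Phi_{m+1}(Y_m)\xi_m]}{\mathcal D_m}.$$

Taking conditional expectations and using (11), we find $\mathbb EZ_{m+1}\le(1+Ch)\mathbb EZ_m$. Hence $\mathbb EZ_m\le CZ_n\le C/h$.

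To estimate $\mathbb E\mathcal D_m$, we claim that for $\varphi\ge0$,

$$\|\mathcal P\varphi\|_\infty\le Ch^{-d}\|\varphi\|_1,\qquad\|\mathcal P\varphi\|_1\le(1+Ch)\|\varphi\|_1. \tag{14}$$

The first bound holds because the periodization of $\gamma$ is at most $Ch^{-d}$. For the second, choose $c>0$ so that $y\mapsto y+\sigma(y)\omega$ is a diffeomorphism for $|\omega|\le2c$. The image of Lebesgue measure under this map has a smooth density $\varrho(x,\omega)$ with $\varrho(x,0)=1$. Taylor expansion and the symmetry of $W_h$ give

$$\mathbb E\big[\varrho(x,W_h)\mathbf 1_{|W_h|\le c}\big]\le1+Ch.$$

The complementary event contributes at most $Ce^{-c'/h}h^{-d}\|\varphi\|_1$ to $\|\mathcal P\varphi\|_1$. This proves (14).

For fixed $m$, write $\mu_n(y)=\mathbb E\mathcal D_m$ for the chain started from $Y_n=y$. Then

$$\mu_m=1,\qquad\mu_n=\mathcal P\big[\det DF_{n+1}\cdot(\mu_{n+1}\circ F_{n+1})\big].$$

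By a change of variables, the function in brackets has integral $\|\mu_{n+1}\|_1$. Thus (14) gives first $\|\mu_n\|_1\le C$ and then $\|\mu_n\|_\infty\le Ch^{-d}$. Since $\tilde S_m\ge I$,

$$\mathbb E|\xi_m|\le\mathbb E\sqrt{Z_m\mathcal D_m}\le(\mathbb EZ_m)^{1/2}(\mathbb E\mathcal D_m)^{1/2}\le Ch^{-(d+1)/2}.\qquad∎$$

### 4.3. The error in the adjoint variable.

*Proof of Theorem 3.2.* We first linearize $\mathcal T$. We claim that if $g_m+e\in\mathcal G$, then

$$\big\|\mathcal T(g_m+e)-\mathcal Tg_m-DF_m^\top(e\circ F_m)\big\|_\infty\le Ch^{-1/2}\|e\|_*^2. \tag{15}$$

Put $\epsilon=\|e\|_*$, and let $\Delta z$ and $\Delta y$ be the resulting changes in $z$ and $y$. The contraction property gives $|\Delta z|\le\frac43\epsilon$, so $|\Delta y|\le Ch\epsilon$. By (2) and (7),

$$\Delta y=-hM\Delta z+O(h^{1/2}\epsilon^2),\qquad\Delta z=R\,\Delta y+e(y)+O(\epsilon^2).$$

Since $|R|\le C/h$, it follows that

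$$\Delta z=(I+hRM)^{-1}e(y)+O(h^{-1/2}\epsilon^2).$$

The change in $\mathcal T$ is $(I+hA^\top)\Delta z+O(h^{1/2}\epsilon^2)$. As $R$ and $M$ are symmetric, (15) now follows from (9).

Define $\mathcal L_me=\mathcal K[DF_{m+1}^\top(e\circ F_{m+1})]$. For the chain started from $Y_m=y$ and for $m'>m$, the chain rule gives

$$v\cdot(\mathcal L_m\cdots\mathcal L_{m'-1}e)(y)=\mathbb E\big[e(Y_{m'})\cdot\xi_{m'}\big].$$

Apply (3) and (9) to the leftmost factor, and Proposition 4.4 to the product of the others. We obtain

$$\|\mathcal L_m\cdots\mathcal L_{m'-1}e\|_*\le Ch^{-(d+1)/2}\|e\|_\infty. \tag{16}$$

Let $e_m=\hat g_m-g_m$. Then $e_{N-1}=r_{N-1}$, and by (15),

$$\|e_m-\mathcal L_me_{m+1}\|_*\le\delta+Ch^{-1/2}\|e_{m+1}\|_*^2 .$$

We expand this recursion and apply (16) to its at most $N$ terms. With $\Gamma=Ch^{-(d+3)/2}$, this gives

$$\|e_m\|_*\le\Gamma\Big(\delta+h^{-1/2}\max_{m'>m}\|e_{m'}\|_*^2\Big).$$

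Since $4h^{-1/2}\Gamma^2\delta\le Ch^{1/2}\le1$, backward induction yields $\|e_m\|_*\le2\Gamma\delta$. This is at most $Ch^3$, so $\hat g_n\in\mathcal G$ by (7). ∎

**Lemma 4.5.** *Under the hypotheses of Theorem 3.1, the fields of Algorithm 1 satisfy*

$$\max_n\|\hat g_n-g_n\|_*\le Ch^3. \tag{17}$$

*Proof.* Suppose that $\hat g_m\in\mathcal G$ and $\|r_m\|_*\le h^{d+4}$ for all $m>n$. By Theorem 3.2 and backward induction, it suffices to show that $\|r_n\|_*\le h^{d+4}$.

The nodal values $\hat p_m$, $m>n$, are bounded by $5L$. Since $\Delta x\le w$, we have $\|D^s\mathcal I\varphi\|_\infty\le C_sw^{-s}\max|\varphi|$ for any nodal values $\varphi$. Therefore $\|D^s\hat g_m\|_\infty\le C_sh^{-s}$ for $m\ge n$.

Let $\varphi=\mathcal T\hat g_{n+1}$, or $\varphi=\nabla k$ if $n=N-1$. We claim that

$$\|D^s\varphi\|_\infty\le C_sh^{-3s/2}. \tag{18}$$

Only $n<N-1$ needs proof. Near a solution $(x_0,z_0)$ of (5), substitute $x=x_0+h^{3/2}x'$ and $z=z_0+h^{1/2}z'$. With $y_0=x_0+hH_p(x_0,z_0)$, the equation becomes

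$$z'=h^{-1/2}\big(\hat g_{n+1}(y_0+h^{3/2}y')-z_0\big),\qquad y'=x'+h^{-1/2}\big(H_p(x,z)-H_p(x_0,z_0)\big).$$

By (2) and the bounds on $\hat g_{n+1}$, both right sides have derivatives of every positive order in the primed variables that are bounded uniformly in $h$. Their composition contracts in $z'$ with factor $1/4$. Implicit differentiation therefore bounds all derivatives of $z'(x')$ at zero, and (18) follows.

For a Schwartz function $\phi$ and $s>d$, Poisson summation gives

$$\Big|(\Delta x)^d\sum_x\phi(x)-\int_{\mathbb R^d}\phi\Big|\le C_s(\Delta x)^s\|D^s\phi\|_{L^1(\mathbb R^d)} .$$

Apply this to the components of $\gamma(y-\cdot)\varphi$ and $w\nabla\gamma(y-\cdot)\otimes\varphi$. By (18),

$$\|\mathcal I\varphi-\gamma*\varphi\|_*\le C_s(\Delta x\,h^{-3/2})^s\le C_sh^{\theta s}.$$

At the nodes, the contraction property gives $|\hat p_{n+1}-\varphi|\le C4^{-i_*}\le Ch^{d+5}$. Finally,

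$$r_n=\mathcal N\mathcal I(\hat p_{n+1}-\varphi)+\mathcal N(\mathcal I\varphi-\gamma*\varphi).$$

Choosing $s>d$ with $\theta s\ge d+5$, we get $\|r_n\|_*\le Ch^{d+5}\le h^{d+4}$. ∎

### 4.4. The error in the cost.

We begin with two standard estimates.

**Lemma 4.6.** *Let $V\in C^2(\mathbb T^d)$ satisfy $D^2V\le KI$, and set*

$$o(x,\rho)=\sup_{|v|\le\rho}|\nabla V(x+v)-\nabla V(x)|.$$

*Let $\rho_x,\eta_x$ be nonnegative random variables, jointly measurable in $x$, with $\mathbb E\rho_x^8\le\rho^8$ and $\mathbb E\eta_x^2\le1$. Then*

$$\int\mathbb E\big[\eta_x\,o(x,\rho_x)\big]dx\le C\rho.$$

*Proof.* The function

$$\phi_x(v)=\tfrac K2|v|^2-V(x+v)+V(x)+\nabla V(x)\cdot v$$

is convex and nonnegative. Its gradient on the ball of radius $\rho$ is therefore bounded by $C/\rho$ times its average on the ball of radius $4\rho$. Since $\int\phi_x(v)\,dx=\frac K2|v|^2$, we obtain $\int o(x,\rho)\,dx\le C\rho$ for every $\rho>0$. Now use

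$$\mathbb E\big[\eta_x\,o(x,\rho_x)\big]\le\sum_{i\ge0}o\big(x,(i+1)\rho\big)\,\mathbb P(\rho_x\ge i\rho)^{1/2}$$

and the bound $\mathbb P(\rho_x\ge i\rho)\le i^{-8}$ for $i\ge1$. ∎

**Lemma 4.7.** *Let $\beta(t,x)$ be bounded, measurable, periodic, and uniformly Lipschitz in $x$, with $\operatorname{div}\beta\ge-C_1$. Let*

$$dX=\beta\,dt+\sigma\,dW+\sqrt\nu\,dW',$$

*where $\nu\ge0$, $W'$ is an independent Brownian motion, and $X_0$ is independent and uniform on $\mathbb T^d$. Then, for $t\le T$, $X_t$ has a density bounded by a constant depending only on $C_1,\sigma,T$.*

*Proof.* By mollification we may take $\beta$ smooth. For smooth $\varphi\ge0$, let $\phi(s,x)=\mathbb E[\varphi(X_t)\mid X_s=x]$. The backward Kolmogorov equation gives

$$\frac d{ds}\int\phi=\int\Big(\operatorname{div}\beta-\frac12\sum_{i,l}\partial_i\partial_l(\sigma\sigma^\top)_{il}\Big)\phi\ge-C\int\phi .$$

Hence $\mathbb E\varphi(X_t)=\int\phi(0,\cdot)\le e^{CT}\int\varphi$. ∎

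We next extend the functions $V_n$ to an approximate solution of the HJB equation. Let $\Psi_\tau$ be the flow of $dX=\sigma(X)\,dW$, with semigroup $P_\tau$ and generator $\mathcal A$. Standard moment estimates [10, Chapter 2] show that $\Psi_\tau(x)-x$ and $D\Psi_\tau(x)-I$ are $O(\sqrt\tau)$, and that $\Psi_h(x)-\Phi(x)$ is $O(h)$, in every $L^r(\Omega)$ with $r<\infty$. Put $H_{n+1}=H(\cdot,p_{n+1})$ and

$$\Theta_n(t)=P_\tau\big(V_{n+1}+\tau H_{n+1}\big),\qquad\tau=t_{n+1}-t\in[0,h].$$

**Lemma 4.8.** *There are numbers $\varepsilon_n\ge h$ with $h\sum_n\varepsilon_n\le C\mathcal E(h)$ such that, for $t\in[t_n,t_{n+1}]$,*

$$\|\nabla\Theta_n-g_n\|_2^2+\|\partial_t\Theta_n+\mathcal A\Theta_n+H(\cdot,\nabla\Theta_n)\|_1+\frac1h\|\Theta_n(t_n)-V_n\|_1\le C\varepsilon_n. \tag{19}$$

*Proof.* Write $V=V_{n+1}$ and $p=p_{n+1}$. Integrating $|D^2V|\le K+\operatorname{tr}(KI-D^2V)$ gives $\|Dp\|_1\le C$. Hence $\|\nabla H_{n+1}\|_1\le C$, while $\|\nabla H_{n+1}\|_\infty\le C/h$ by (9). Since $|\nabla P_\tau\varphi|^2\le CP_\tau|\nabla\varphi|^2$, the field $\nabla\Theta_n$ is uniformly bounded. Lemma 4.7 also gives

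$$\|\tau\nabla P_\tau H_{n+1}\|_2^2\le Ch. \tag{20}$$

Since $|F_n(x)-x|\le Ch$, formulas (5) and (8) and Lemma 4.6 for $U_n$ give

$$\|V_n-U_n-hH(\cdot,g_n)\|_1\le Ch^2,\qquad\|p_n-g_n\|_1\le Ch. \tag{21}$$

We shall use the identity $\partial_t\Theta_n+\mathcal A\Theta_n=-P_\tau H_{n+1}$ and the following consequence of (21):

$$\|\Theta_n(t_n)-V_n\|_1\le\|P_hV-U_n\|_1+h\|P_hH_{n+1}-H(\cdot,g_n)\|_1+Ch^2. \tag{22}$$

*General $\sigma$.* Take $\varepsilon_n=\sqrt h$. By Lemma 4.6 and (20), the functions

$$g_n-p,\qquad\nabla\Theta_n-p,\qquad P_\tau H_{n+1}-H_{n+1}$$

have $L^1$ norm $O(\sqrt h)$. They are also uniformly bounded. This controls the first two terms of (19) and the second term on the right of (22).

For the remaining term, let $X'=\Phi(x)+wG$ and $\Xi=\Psi_h(x)-X'$. Then $\mathbb E\Xi=0$ and $\mathbb E|\Xi|^2\le Ch^2$. Subtracting $p(x)\cdot\Xi$ inside the expectation, we obtain

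$$|P_hV(x)-U_n(x)|\le\mathbb E\Big[|\Xi|\;o\big(x,|\Psi_h(x)-x|+|X'-x|\big)\Big].$$

Its integral is $O(h^{3/2})$ by Lemma 4.6. This proves (19).

*Constant $\sigma$.* Now $P_\tau$ and $\mathcal K$ are convolutions. Take

$$\varepsilon_n=h+\|p\|_2^2-\|g_n\|_2^2.$$

By (21), $\varepsilon_n\le Ch+\|p_{n+1}\|_2^2-\|p_n\|_2^2$. Hence $\sum_n\varepsilon_n\le C$.

Let $Z$ be either $\sigma W_\tau$ or $\sigma W_h+wG$. Its characteristic function $\chi$ satisfies $\chi_*^2\le\chi\le1$, where $\chi_*$ is the characteristic function of the second choice. With $c_l$ the Fourier coefficients of $p$, Parseval's identity gives

$$\int\mathbb E|p(x+Z)-p(x)|^2dx=2\sum_{l\in\mathbb Z^d}|c_l|^2\big(1-\chi(2\pi l)\big)\le2\big(\|p\|_2^2-\|g_n\|_2^2\big).$$

Thus $\|P_\tau p-p\|_2^2+\|g_n-p\|_2^2\le C\varepsilon_n$. Together with (20), this bounds the first term of (19).

A second order Taylor expansion of $H$ about $(x,\mathbb Ep(x+Z))$ gives

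$$\int\big|\mathbb EH(x+Z,p(x+Z))-H(x,\mathbb Ep(x+Z))\big|\,dx\le C\varepsilon_n .$$

The first choice of $Z$, together with $\|\tau\nabla P_\tau H_{n+1}\|_1\le Ch$, bounds the second term of (19). The two choices, together with $\|P_hp-g_n\|_1\le Cw\|Dp\|_1$, give $\|P_hH_{n+1}-H(\cdot,g_n)\|_1\le C\varepsilon_n$. Finally,

$$\|P_hV-U_n\|_1\le\|V-\gamma*V\|_1\le Cw^2\|Dp\|_1\le Ch^2,$$

and (22) completes the proof. ∎

*Proof of Theorem 3.1.* Define the nonnegative function

$$\mathcal R(x,u,p)=j(u)+u\cdot B(x)^\top p-\psi(B(x)^\top p).$$

Consider any controlled state with $X_0$ uniform whose densities are bounded by $C$ on $[0,T]$. Apply Itô's formula to $\Theta_n(t,X_t)$ on each time interval, add the running cost, and sum over $n$. We have $\Theta_n(t_{n+1})=V_{n+1}$ and $|H-H^0|\le Ch$. By Lemma 4.8, the expected cost therefore equals

$$\int V_0+\sum_n\mathbb E\int_{t_n}^{t_{n+1}}\mathcal R\big(X_t,u_t,\nabla\Theta_n(t,X_t)\big)dt+O(\mathcal E(h)). \tag{23}$$

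*Upper bound.* Under $\hat u$, the drift is $\beta=H_p(x,\hat g_n(x))$. Since $H_{pp}\le0$ and $Dg_n\le KI$, estimate (17) gives $\operatorname{div}\beta\ge-C$. By Lemma 4.7, (23) applies.

Put $z=B^\top p$ and $z_\zeta=B^\top\hat g_n+\sqrt h\,\zeta$. The convexity of $j$ and the Lipschitz bound for $\nabla\psi$ give

$$\mathcal R(x,\hat u,p)\le\mathbb E\big[\psi(z_\zeta)+\nabla\psi(z_\zeta)\cdot(z-z_\zeta)-\psi(z)\big]\le C\big(|p-\hat g_n(x)|^2+h\big).$$

Using (17) and (19) in (23), we conclude that

$$\int J(x;\hat u)\,dx\le\int V_0+C\mathcal E(h). \tag{24}$$

*Lower bound.* For $0<\nu\le1$, let $J^\nu(t,x)$ be the value function after $\sqrt\nu\,dW'$ is added to the state equation. Its HJB equation is uniformly parabolic, with a compact control set and data that are smooth in $x$. Hence $J^\nu\in C^{1,2}_b$, and the feedback $\Pi(B^\top\nabla J^\nu)$ is optimal [4, sections IV.3–IV.4].

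For each fixed control process, the first two derivatives of the cost with respect to the initial state are bounded uniformly in the control and in $\nu$ [10, Chapter 2]. Taking the infimum gives $|\nabla J^\nu|\le C$ and $D^2J^\nu\le CI$. The optimal drift thus has divergence at least $-C$. To see this, replace $\Pi$ by a mollification, use $0\le-D\Pi\le I/\alpha$, and pass to the limit.

By Lemma 4.7, the optimal state has densities bounded independently of $\nu$. So (23) holds for it, with an additional Itô term of size at most $C\nu\max_{n,t}\|\Delta\Theta_n(t)\|_\infty$. For fixed $h$, this term tends to zero with $\nu$. Also, adding the noise changes the cost of any fixed control by at most $C\sqrt\nu$, so $J^*\ge J^\nu(0,\cdot)-C\sqrt\nu$. Since $\mathcal R\ge0$, letting $\nu\to0$ gives

$$\int J^*\ge\int V_0-C\mathcal E(h).$$

Together with (24), this proves the theorem. ∎

*Remark 4.9.* The proof of Lemma 4.5 tolerates errors of size $h^{d+5}$ in each evaluation of $\Pi_h$ and $\hat g_n$ in steps 2 and 3. The Gaussian sums may therefore be truncated there, and the projection may be inexact. For fixed $d$ and $\Delta x\asymp h^{3/2+\theta}$, the number of arithmetic operations and function evaluations is then polynomial in $1/h$.

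*Remark 4.10.* A prescribed initial state $x_0$ can be handled by randomization. Draw $x$ uniformly from the ball of radius $\rho<1/2$ about $x_0$. Run the closed loop system from $x$ with the same $W$, and apply its control process at $x_0$. Costs are Lipschitz in the initial state, so the expected excess cost is at most $C(\rho+\rho^{-d}\mathcal E(h))$. For the best choice of $\rho$, this is $O(\mathcal E(h)^{1/(d+1)})$, uniformly in $x_0$.

## 5. Examples.

Both examples concern the problem

$$d=1,\qquad\sigma=0,\qquad b=u,\qquad f=0,\qquad j=\tfrac12u^2,\qquad\mathcal C=[-1,1].$$

Let $k$ be smooth and periodic, with $k=0$ on $[0,\frac12]$, $|k'|\le\frac14$, and $\min k=-k_0<0$. Take $T\ge\max\{1,1/(4k_0)\}$. From any point, a constant control reaches a minimizer of $k$ at running cost at most $1/(8T)$. Thus $J^*\le-k_0/2$ everywhere.

**Example 1** (no smoothing). For this problem, Algorithm 2 of [5] uses gradient projection at each node $x$ to solve

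$$u=P_{\mathcal C}\big(-\mathcal I_{\rm lin}p_{n+1}(x+hu)\big),$$

and then sets $p_n(x)=\mathcal I_{\rm lin}p_{n+1}(x+hu)$. Here $\mathcal I_{\rm lin}$ is linear interpolation. Let $0$ and $\frac12$ be nodes.

Always $|p_n|\le\frac14$. If $\Delta x\ge h$, which includes the choice $\Delta x=h$ in [5, Theorem 4.6], the equation for $u$ is therefore a contraction and has exactly one solution. By induction, $u=0$ and $p_n=0$ at all nodes in $[0,\frac12]$. For any other mesh ratio, the same holds if the iteration starts from zero.

The interpolated feedback thus has cost zero on $[0,\frac12]$. Its mean excess cost is at least $k_0/4$, however fine the mesh. The mechanism is the one familiar from nonconservative schemes for conservation laws [6]: a jump in the adjoint variable fails to move at the correct speed.

**Example 2** (too little smoothing). Run Algorithm 1 with $\Delta x\le h^{3/2+\theta}$, any $i_*\ge1$, and a fixed $\Lambda\in(0,1]$ such that

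$$8\Lambda T\log(6/\Lambda)<1.$$

Here $\mathcal N$ is the identity, $H_x=0$, and $|\Pi_h(z)|\le|z|$. By Poisson summation, $\vartheta=\|\mathcal I1\|_\infty$ satisfies $\vartheta^N\to1$. Hence $|\hat p_n|\le1$ for small $h$.

On $\mathbb R$, let $\omega(x)=e^{-x/w}+e^{(x-1/2)/w}$. Then $|\hat p_N|\le\omega$ at all nodes. Suppose that $|\hat p_{n+1}|\le c\,\omega$ at all nodes. Completing the square in the Gaussian sum gives

$$|\hat g_n|\le\vartheta e^{1/2}c\,\omega\le2c\,\omega\qquad\text{on }\mathbb R.$$

Also, $\omega(x+y)\le3\omega(x)$ for $|y|\le w$. At a node where $6c\,\omega(x)\le\Lambda$, induction on $i$ therefore gives $h|u^i|\le w$ and $|z^{i+1}|\le6c\,\omega(x)$. At every other node, $|\hat p_n|\le1\le6c\,\omega/\Lambda$. In both cases, $|\hat p_n|\le(6/\Lambda)c\,\omega$.

Iterating this bound, we find that on $[\frac18,\frac38]$,

$$|\hat u|\le4\exp\Big(\frac1h\Big[T\log\frac6\Lambda-\frac1{8\Lambda}\Big]\Big)\longrightarrow0 .$$

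For small $h$, trajectories starting in $[\frac3{16},\frac5{16}]$ remain where $k=0$. The mean excess cost is then at least $k_0/16$. Thus the smoothing length $w\asymp\Delta t$ in Theorem 3.1 cannot be replaced by an arbitrarily small multiple of $\Delta t$.

## 6. Conclusion.

Under Assumption 2.1, a backward sweep that uses only the maximum principle produces feedbacks whose mean cost converges to the global optimum. The order is one half in general and one for additive noise. The sweep needs smoothing on the scale of the time step, and it is stable with a constant that is polynomial in $1/\Delta t$.

The method uses a spatial grid, and we claim no gain in work over dynamic programming. The analysis does not cover controlled diffusion coefficients or control costs that are not strongly convex. We do not know whether the exponent in Theorem 3.2 can be made independent of the dimension.

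## REFERENCES

[1] G. Barles and P. E. Souganidis, *Convergence of approximation schemes for fully nonlinear second order equations*, Asymptotic Anal., 4 (1991), pp. 271–283.

[2] A. Davey and H. Zheng, *Convergence of proximal policy gradient method for problems with control dependent diffusion coefficients*, arXiv:2505.18379, 2025.

[3] F. Delarue and S. Menozzi, *A forward-backward stochastic algorithm for quasi-linear PDEs*, Ann. Appl. Probab., 16 (2006), pp. 140–184.

[4] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, New York, 2006.

[5] B. Gong, W. Liu, T. Tang, W. Zhao, and T. Zhou, *An efficient gradient projection method for stochastic optimal control problems*, SIAM J. Numer. Anal., 55 (2017), pp. 2982–3005.

[6] T. Y. Hou and P. G. LeFloch, *Why nonconservative schemes converge to wrong solutions: Error analysis*, Math. Comp., 62 (1994), pp. 497–530.

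[7] M. Hu and L. Jiang, *An effective discrete recursive method for stochastic optimal control problems*, arXiv:2007.06266, 2020.

[8] S. Ji and X. Liu, *Soft-update MSA for nonconvex stochastic optimal control: Theory and algorithms*, arXiv:2610.30585, 2026.

[9] B. Kerimkulov, D. Šiška, and Ł. Szpruch, *A modified MSA for stochastic control problems*, Appl. Math. Optim., 84 (2021), pp. 3417–3436.

[10] N. V. Krylov, *Controlled Diffusion Processes*, Springer, New York, 1980.

[11] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed., Springer, New York, 2001.

[12] C.-T. Lin and E. Tadmor, *$L^1$-stability and error estimates for approximate Hamilton–Jacobi solutions*, Numer. Math., 87 (2001), pp. 701–735.

[13] J. Ma, P. Protter, and J. Yong, *Solving forward-backward stochastic differential equations explicitly: A four step scheme*, Probab. Theory Related Fields, 98 (1994), pp. 339–359.

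[14] Yu. Nesterov and V. Spokoiny, *Random gradient-free minimization of convex functions*, Found. Comput. Math., 17 (2017), pp. 527–566.

[15] S. Peng, *A general stochastic maximum principle for optimal control problems*, SIAM J. Control Optim., 28 (1990), pp. 966–979.

[16] C. Reisinger, W. Stockinger, and Y. Zhang, *Linear convergence of a policy gradient method for some finite horizon continuous time control problems*, SIAM J. Control Optim., 61 (2023), pp. 3526–3558.

[17] M. Sandberg and A. Szepessy, *Convergence rates of symplectic Pontryagin approximations in optimal control theory*, M2AN Math. Model. Numer. Anal., 40 (2006), pp. 149–173.

[18] M. Zhou and J. Lu, *A policy gradient framework for stochastic optimal control problems with global convergence guarantee*, arXiv:2302.05816, 2023.
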